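# Signed Neighbor Sampling: Buffer Size versus Epochs for GNN Training on Shuffled Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse moving averages were proposed as a way to train Graph Neural Networks (GNNs) with a buffer that does not grow with the graph. We ask how large a buffer any algorithm needs when the edges of an undirected graph can be read only in $p$ shuffled epochs. We consider mean-aggregation networks of fixed depth $T\ge2$ and width $d$, with bounded, Lipschitz and smooth layers, and with at least an $\varepsilon^2$ fraction of the nodes labelled. With $T$ epochs, $\mathrm{poly}(1/\varepsilon)$ words suffice to find an $\varepsilon$-stationary point. For every $1\le p<T$, we prove that the worst case over all graph sizes is
$$\exp\big(\tilde\Theta(\min\{\sqrt d/\varepsilon,\ 1/\varepsilon^2\})\big)$$
words, up to a factor of the number of parameters. On graphs smaller than this, the buffer must be nearly linear in the number of nodes. For evaluating the loss of a network whose layers are only bounded and Lipschitz, the exponent becomes $\min\{d^{(T-p)/2}/\varepsilon,\ 1/\varepsilon^2\}$. The upper bounds use sampled trees with signed weights. The lower bounds allow any encoding of the buffer.

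## 1 Introduction

Training a GNN from sampled neighborhoods is a stochastic compositional optimization problem (Cong et al., 2021). Standard algorithms for it keep a moving average at every node. SpSC (Anonymous) keeps only recently used averages, with the aim of making memory independent of the graph size. Its analysis, however, needs a growing buffer as the target error falls, until every node is stored. Its sampler also has random access to the graph, and this memory is not counted.

We study the question with all information about the edges charged to the buffer. The edges arrive in shuffled epochs, as they do from a file too large to index. The algorithm may keep moving averages, sampled subgraphs, sketches or anything else. Is a fixed-size buffer possible, and how large must it be?

We answer this for mean aggregation on undirected graphs, at fixed depth $T$, with bounded Lipschitz layers and a label rate of at least $\varepsilon^2$. No bound on the degrees is assumed. For smooth layers there are three findings.

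* One epoch suffices for training with a number of words that is independent of the graph size.
* This number is exponential in $\min\{\sqrt d/\varepsilon,\varepsilon^{-2}\}$. The exponent is optimal up to logarithmic factors, even with $T-1$ epochs.
* The $T$-th epoch makes the buffer polynomial in $1/\varepsilon$.

Without smoothness we determine the corresponding exponent for evaluating the loss. Here each missing epoch beyond the first multiplies the exponent by $\sqrt d$, until it reaches $\varepsilon^{-2}$.

The quantity $\min\{\sqrt d/\varepsilon,\varepsilon^{-2}\}$ is familiar from quantum mean estimation. It appears in this classical problem because the buffer is exponential in the size of a sampled tree, but only polynomial in the weight given to that tree. We can therefore afford exponentially large weights of both signs.

## 2 Background and Motivation

### 2.1 GNN Computation

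Let $G$ be a simple undirected graph with a training set $U$ of $n$ nodes. Let $P_G(v,\cdot)$ be the uniform distribution on the neighbors of $v$, or the point mass at $v$ if $v$ is isolated. For parameters $\theta\in\mathbb R^{n_\theta}$, define
$$h_v^0=\phi_v^0(\theta),\qquad z_v^l=\sum_uP_G(v,u)\,h_u^{l-1},\qquad h_v^l=\phi_v^l(z_v^l,\theta)\quad(1\le l\le T).\tag{1}$$
Here $h_v^l\in\mathbb R^d$ for $l<T$, and the scalar $h_v^T$ is the loss at $v$. The subscript of $\phi_v^l$ carries the features and label of $v$. The objective is
$$F(\theta)=\frac1n\sum_{v\in U}h_v^T .$$
Vector norms are Euclidean and matrix norms are operator norms.

### 2.2 GNN Training on Shuffled Edges

An algorithm knows the node set, $U$ and the number of edges, and may evaluate the maps $\phi_v^l$ freely. In each of $p$ epochs it reads every edge once, in uniformly random order. All results hold both when the order is redrawn in every epoch and when one random order is reused.

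The *buffer* is the state kept from one edge to the next. Computation between edges and after the last edge is unrestricted. We consider two tasks, each with success probability at least $2/3$ on every graph:

* **Training:** output $\theta$ with $\|\nabla F(\theta)\|\le\varepsilon$.
* **Evaluation:** estimate $F(\theta)$ within $\varepsilon$ for a given $\theta$.

Throughout, $c$ and $C$ denote positive constants that depend only on $T$ and may change between occurrences. The notation $\tilde O$ hides a factor $C\log^C(1/\varepsilon)$.

### 2.3 The Difficulty with Ordinary Neighbor Sampling

Reservoir sampling extends a sampled tree by one hop per epoch. With fewer than $T$ epochs, several hops must be collected in the same epoch, so their edges must arrive in a suitable order. For a tree with $q$ edges this can have probability exponentially small in $q$. A sample mean needs about $\varepsilon^{-2}$ neighbors to reach accuracy $\varepsilon$. To obtain a smaller exponent, we replace the sample mean.

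## 3 Signed Neighbor Sampling

A *shape* is a finite rooted tree of depth at most $T$. An edge is at *hop* $i$ if its lower end has depth $i$. Given Markov kernels $P_1,\dots,P_T$, we sample a shape from a node $v$ as follows. The root is labelled $v$, and each child across hop $i$ receives an independent label drawn from $P_i$ at its parent's label. The corresponding network uses $P_{T-l+1}$ in layer $l$ of (1).

A *signed sampler* consists of a shape and a map from its labellings $\omega$ to signed measures $M(\omega)$ of total variation at most $W$. We require that $\mathbb EM(\omega)$ be a probability measure for all kernels and roots, and we call it the *law* of the sampler. Its *cost* is the number of edges plus $\ln W$. The map $M$ may depend on $\theta$, but the shape may not.

We construct signed samplers of small cost whose laws concentrate near $z_v^l$. Their large weights would amplify even a slight error in the distribution of $\omega$. We therefore collect trees in a way that is exactly unbiased for a randomly thinned copy of $G$. The thinning changes $F$ and $\nabla F$ only slightly.

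**Assumption 1.** *Each $\phi_v^l$ has norm at most $1$ and is $1$-Lipschitz in its arguments.*

**Assumption 2.** *Each $\phi_v^l$ has a $1$-Lipschitz Jacobian.*

**Assumption 3.** *The training set contains at least an $\varepsilon^2$ fraction of the nodes.*

Define
$$\kappa_r=\min\{d^{r/2}/\varepsilon,\ \varepsilon^{-2}\}.$$

**Theorem 1.** *Fix $T\ge2$, and let $\varepsilon\le c$ and $N\ge C$. Let $S$ be the least number of buffer bits that suffices for training in $p$ epochs on all instances with at most $N$ nodes, width $d$ and $n_\theta$ parameters that satisfy Assumptions 1–3. If $p\ge T$, then $S\le\varepsilon^{-C}\log N$. If $1\le p<T$, then*
$$\frac{cM}{(\ln M)^{4T}}\ \le\ S\ \le\ \min\Big\{N\varepsilon^{-C},\ n_\theta\,e^{\tilde O(\kappa_1)}\Big\}\log N,\qquad M=\min\{N,e^{c\kappa_1}\}.\tag{2}$$

**Removing smoothness.** The next theorem allows nonsmooth layers, such as clipped ReLU layers.

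**Theorem 2.** *With the same conventions, let $S$ be the least number of buffer bits that suffices for evaluation under Assumptions 1 and 3. If $p\ge T$, then $S\le\varepsilon^{-C}\log N$. If $1\le p<T$, then*
$$\frac{cM}{(\ln M)^{4T}}\ \le\ S\ \le\ \min\Big\{N\varepsilon^{-C},\ e^{\tilde O(\kappa_{T-p})}\Big\}\log N,\qquad M=\min\{N,e^{c\kappa_{T-p}}\}.\tag{3}$$

For the lower bounds, we secret-share one bit among the ends of many paths of length $p+1$. The network can decode the bit. A small buffer learns little about a path whose edges arrive in reverse order, and enough paths arrive that way to hide the bit. The proofs are in the Appendix.

## 4 Implementation Details

Let $1\le p<T$ and $r=T-p$. Fix a shape with $Q$ edges. Its *top edges* are those at hops at most $r$. Number them $1,\dots,q$ so that parents come first.

View the first epoch as ordered by independent uniform time stamps $t_e\in[0,1]$. For $\eta\le1/2$, split $[0,\eta)$ into equal windows $I_1,\dots,I_q$. Let $G'$ consist of the edges with $t_e\ge\eta$, so that $G'$ keeps each edge independently with probability $1-\eta$. The algorithm realizes the windows by drawing their sizes from the multinomial distribution.

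**Algorithm 1: Collecting one weighted tree**

1. Label the root with a uniform node of $U$.
2. For $i=1,\dots,q$, let $v_i$ be the label at the upper end of top edge $i$. Choose one of three candidate sets uniformly:
   * $\{v_i\}$;
   * the neighbors of $v_i$ along edges already stored;
   * the neighbors of $v_i$ along edges arriving in $I_i$.

   Let $c_i$ be its size. If $c_i=0$, return weight $0$. Otherwise label the lower end with a uniform candidate $v_i'$. In the third case, store the edge.
3. Let $\tau$ be the top labelling, let $E(\tau)$ be the set of stored edges, and put $H=G'\cup E(\tau)$. In the rest of epoch 1, count the $H$-degrees of the labels and sample hop $r+1$ from $P_H$.
4. In epoch $j=2,\dots,p$, sample hop $r+j$ from $P_G$.
5. Return the full labelling $\omega$ and the weight
$$w=\Big(\frac{(1-\eta)q}{\eta}\Big)^{|E(\tau)|}\prod_{i=1}^q3c_i\,P_H(v_i,v_i').$$

Counters and reservoir sampling implement one copy in $O(Q\log N)$ bits. We run $R$ copies with the same windows and independent random choices. After the stream, we run perturbed gradient descent with the field
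$$\hat\Gamma(\theta)=\frac1R\sum_{j=1}^Rw_j\,g_\theta(\omega_j),\tag{4}$$
where $g_\theta$ is the signed statistic of Lemma 4.

## 5 Evaluation

This paper has no experiments. Table 1 evaluates the bounds in their different regimes.

**Table 1:** Logarithm of the buffer size in words, in the worst case over graph sizes. The first two rows are tight up to factors $\log^C(1/\varepsilon)$ and, for training, an additive $\log n_\theta$.

| Task | Epochs | Narrow networks | Wide networks |
|---|---|---|---|
| Training, smooth | $1\le p<T$ | $\sqrt d/\varepsilon$ for $d\le\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| Evaluation, Lipschitz | $1\le p<T$ | $d^{(T-p)/2}/\varepsilon$ for $d\le\varepsilon^{-2/(T-p)}$ | $\varepsilon^{-2}$ |
| Either | $p\ge T$ | $O(\log(1/\varepsilon))$ | $O(\log(1/\varepsilon))$ |

**When a full table is needed.** At $\varepsilon=c/\ln N$, training needs $N/\mathrm{polylog}\,N$ bits with $T-1$ epochs, and only $\mathrm{polylog}\,N$ bits with $T$ epochs. This holds already at width one with one parameter.

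**Label rate.** The hard instances label only some of the nodes. If all nodes must be labelled, the threshold remains at $T$ epochs, but we prove the lower bound in (2) only with $M=\min\{N,e^{c/\sqrt\varepsilon}\}$.

**Scope.** The lower bounds use layer maps designed for the purpose. They do not apply to samplers with random access to adjacency lists. We make no claim about running time or about the dependence on $T$.

## 6 Related Work

Sato et al. (2019) approximate GNNs in constant time given random access to neighbors. Multilevel Monte Carlo (Giles, 2015) has been applied recursively to nested expectations and their optimization (Syed & Wang, 2023; Şen et al., 2026). Lemma 4 uses the antithetic differences from that literature.

Lemma 3 is a classical signed version of the quantum mean estimator of Cornelissen et al. (2022), which builds on Jordan (2005). The translation follows the polynomial method (Beals et al., 2001) and quasiprobability sampling (Pashayan et al., 2015). Lemma 10 parallels the recursive use of quantum mean estimation by Sun et al. (2026). Perturbing iterates in order to reuse randomness is an idea of Saks & Zhou (1999).

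In random-order streams, constant space suffices for constant-query testers on bounded-degree graphs (Monemizadeh et al., 2017) and for one-sided testers on general graphs (Czumaj et al., 2020). The closest algorithm is that of Kallaugher et al. (2022), which approximately samples $k$-step walks in $(1/\varepsilon)^{O(k)}2^{O(k^2)}$ words. Algorithm 1 borrows their windows, their guessing of repeated edges and their degree estimates from late edges. We add an exact identity for the thinned graph, which permits signed statistics.

Chiplunkar et al. (2022) prove factorial one-pass lower bounds for almost random orders. Assadi & Sundaresan (2023) prove exponential ones for uniformly random orders. Our lower bound follows the scheme that Assadi & N (2021) use for adversarial orders: a hybrid argument, a streaming XOR lemma and pointer chasing (Nisan & Wigderson, 1993). We adapt it to shuffled epochs and combine it with secret sharing from codes (Chen et al., 2007). None of these works determines the buffer needed for GNN training.

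## 7 Conclusion

Under our assumptions, GNN training on shuffled edges is possible with a fixed number of words, even in one epoch. With fewer epochs than layers this number is exponential, and we have determined its exponent up to logarithmic factors. The dependence on depth remains open, as does the exact exponent when every node is labelled.

## References

Anonymous. SpSC: A fast and provable algorithm for sampling-based GNN training. Manuscript.

S. Assadi and Vishvajeet N. Graph streaming lower bounds for parameter estimation and property testing via a streaming XOR lemma. *STOC*, 2021.

S. Assadi and J. Sundaresan. (Noisy) gap cycle counting strikes back. *STOC*, 2023.

R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf. Quantum lower bounds by polynomials. *J. ACM*, 2001.

E. Carlen, E. Lieb, and M. Loss. An inequality of Hadamard type for permanents. *Methods Appl. Anal.*, 2006.

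H. Chen, R. Cramer, S. Goldwasser, R. de Haan, and V. Vaikuntanathan. Secure computation from random error correcting codes. *EUROCRYPT*, 2007.

A. Chiplunkar, J. Kallaugher, M. Kapralov, and E. Price. Factorial lower bounds for (almost) random order streams. *FOCS*, 2022.

W. Cong, M. Ramezani, and M. Mahdavi. On the importance of sampling in training GCNs. arXiv:2103.02696, 2021.

A. Cornelissen, Y. Hamoudi, and S. Jerbi. Near-optimal quantum algorithms for multivariate mean estimation. *STOC*, 2022.

A. Czumaj, H. Fichtenberger, P. Peng, and C. Sohler. Testable properties in general graphs and random order streaming. *APPROX/RANDOM*, 2020.

M. Giles. Multilevel Monte Carlo methods. *Acta Numerica*, 2015.

S. Jordan. Fast quantum algorithm for numerical gradient estimation. *Phys. Rev. Lett.*, 2005.

J. Kallaugher, M. Kapralov, and E. Price. Simulating random walks in random streams. *SODA*, 2022.

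M. Monemizadeh, S. Muthukrishnan, P. Peng, and C. Sohler. Testable bounded degree graph properties are random order streamable. *ICALP*, 2017.

N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 1993.

H. Pashayan, J. Wallman, and S. Bartlett. Estimating outcome probabilities of quantum circuits using quasiprobabilities. *Phys. Rev. Lett.*, 2015.

M. Saks and S. Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. *J. Comput. Syst. Sci.*, 1999.

R. Sato, M. Yamada, and H. Kashima. Constant time graph neural networks. arXiv:1901.07868, 2019.

B. Şen, Y. Hu, and D. Kuhn. Multistage conditional compositional optimization. arXiv:2604.14075, 2026.

Y. Sun, G. Wang, and J. Blanchet. Optimal quantum speedups for repeatedly nested expectation estimation. arXiv:2602.08120, 2026.

Y. Syed and G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*, 2023.

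## 8 Appendix

### 8.1 Proof of Theorem 1

#### 8.1.1 Supporting Lemmas for the Upper Bound

**Lemma 3.** *For $\delta,\xi\in(0,1/2]$ there are an integer*
$$k\le C\min\{\sqrt d/\delta,\ \delta^{-2}\}\log^C(1/(\delta\xi))$$
*and a signed kernel $K(x_1,\dots,x_k;\cdot)$ on $\mathbb R^d$, of total variation at most $e^k$, with the following property. For every probability measure $\mu$ on the unit ball, with mean $\bar x$, the measure $\int K\,d\mu^{\otimes k}$ is a probability measure. It gives mass at least $1-\xi$ to the ball of radius $\delta$ around $\bar x$.*

*Proof.* If $d\ge\delta^{-2}$, use the sample mean and Hoeffding's inequality in Hilbert space. Otherwise put
$$\zeta=\frac\xi{12},\quad\lambda=\frac{\sqrt d+\sqrt{2\ln(2/\xi)}}{2\delta},\quad s=2\lambda\sqrt{\ln(\lambda/\zeta)},\quad J=\lceil e^2s+\ln(1/\zeta)\rceil,\quad k=2J.$$
Let $g\ge0$ be such that $g^2$ is the density of $\mathcal N(0,\lambda^2I)$, and put $\psi(u)=g(u)e^{i\langle u,\bar x\rangle}$. With the unitary Fourier transform, $|\hat\psi|^2$ is the density of $\mathcal N(\bar x,I/(4\lambda^2))$. It gives the required ball mass at least $1-\xi/2$.

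Let $\chi(u,x)$ be $\langle u,x\rangle$ clipped to $[-s,s]$. For $x=(x_1,\dots,x_J)$ define
$$A_x(u)=\frac{g(u)}{1+\zeta}\sum_{j=0}^J\frac{i^j}{j!}\prod_{t=1}^j\chi(u,x_t).$$
Then $\|A_x\|_2\le e^s$. Its mean $\bar A$ under $\mu^{\otimes J}$ is $g/(1+\zeta)$ times the degree-$J$ Taylor polynomial of $e^{im(u)}$, where $m(u)=\mathbb E_\mu\chi(u,X)$. The Taylor error is at most $s^{J+1}/(J+1)!\le\zeta$.

For a standard normal $Z$ and $t\ge0$ we have $\mathbb E(|Z|-t)_+^2\le e^{-t^2/2}$. Jensen's inequality therefore gives
$$\int g(u)^2\,|m(u)-\langle u,\bar x\rangle|^2\,du\le\lambda^2e^{-s^2/(2\lambda^2)}=\zeta^2 .$$
It follows that $\|\bar A\|_2\le1$ and $\|\bar A-\psi\|_2\le3\zeta$.

Let $K(x,x';\cdot)$ have density $\mathrm{Re}\big(\hat A_x\overline{\hat A_{x'}}\big)$, plus an atom at $0$ that makes its total mass one. By Plancherel's theorem, its total variation is at most $1+2e^{2s}\le e^k$. Its average has density $|\hat{\bar A}|^2$ and a nonnegative atom. This density is within $6\zeta=\xi/2$ of $|\hat\psi|^2$ in $L^1$. ∎

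Signed samplers can be combined like randomized subroutines. We may step to a random neighbor, run samplers on disjoint subtrees and take the product measure, apply a map that depends on the labels, or apply the kernel of Lemma 3. The laws then combine by the usual rules of probability. The costs add, with an extra $1$ for a step and an extra $k$ for the kernel. A sampler for $z^l$ is always rooted at depth $T-l$.

**Lemma 4.** *Under Assumptions 1–2, there are a shape with $\tilde O(\kappa_1)$ edges and functions $g_\theta$ of its labelling such that $\|g_\theta\|\le e^{\tilde O(\kappa_1)}$ and*
$$\|\mathbb Eg_\theta(\omega)-\nabla h_v^T(\theta)\|\le\varepsilon$$
*for all kernels, roots $v$ and parameters $\theta$. There is also an ordinary version with $\tilde O(\varepsilon^{-2})$ edges and $\|g_\theta\|\le T+1$.*

*Proof.* We first construct ordinary random vectors $\Delta_j^l(v)$, for $j\ge0$, that use at most $C(j+1)^l2^j$ edges and satisfy
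$$\sum_{j\ge0}\mathbb E\Delta_j^l(v)=z_v^l,\qquad\|\Delta_j^l(v)\|_{L^t}\le(Ct)^C2^{-j}\quad(t\ge2).\tag{5}$$
For $l=1$, let $\Delta_0^1(v)=h_u^0$ for a sampled neighbor $u$, and let the other terms be zero.

Given the construction for layer $l$, sample a neighbor $u$ of $v$. Put $Z_0=\Delta_0^l(u)$ and
$$Z_j=\tfrac12(Z_{j-1}+Z'_{j-1})+\Delta_j^l(u),$$
where $Z'_{j-1}$ is a copy of $Z_{j-1}$, and the three terms are independent given $u$. Thus $Z_j$ is a sum over $i\le j$ of averages of $2^{j-i}$ independent copies of $\Delta_i^l(u)$. Given $u$, the Marcinkiewicz–Zygmund inequality in Hilbert space yields
$$\|Z_j-\mathbb EZ_j\|_{L^t}\le C\sqrt t\sum_{i\le j}(Ct)^C2^{-i}2^{-(j-i)/2}\le(Ct)^C2^{-j/2}.$$
In particular, $Z_j\to z_u^l$ in $L^2$. Writing $\phi=\phi_u^l(\cdot,\theta)$, define
$$\Delta_0^{l+1}(v)=\phi(Z_0),\qquad\Delta_j^{l+1}(v)=\phi(Z_j)-\tfrac12\big(\phi(Z_{j-1})+\phi(Z'_{j-1})\big).$$
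The expectations telescope to $z_v^{l+1}$. Assumptions 1–2 give
$$\|\Delta_j^{l+1}(v)\|\le\|\Delta_j^l(u)\|+\tfrac18\|Z_{j-1}-Z'_{j-1}\|^2,$$
so (5) holds at layer $l+1$. The edge bound follows by summing the sizes of the copies in $Z_j$.

Truncate (5) at a level $J$ with $2^J=\Theta(1/\varepsilon)$, at an error of at most $\varepsilon/3$. Project each $\Delta_j^l$ onto the ball of radius $s_j=e(Ct)^C2^{-j}$, where $t=\Theta(\log(1/\varepsilon))$. By (5), this changes its mean by at most $s_je^{-t}$. These changes sum to at most $\varepsilon/3$.

Use Lemma 3, after scaling by $s_j$, to estimate each projected mean within $\varepsilon/(3J+3)$ with failure probability $\varepsilon/(J+1)$. Under its law, the sum of these estimates is within $\varepsilon$ of $z_v^l$ with probability at least $1-\varepsilon$. Since $2^{-j}/\varepsilon\ge c$, the cost is
$$\sum_{j\le J}\tilde O(2^j)\cdot\tilde O\big(\min\{\sqrt d\,2^{-j}/\varepsilon,\ 4^{-j}/\varepsilon^2\}\big)=\tilde O(\kappa_1).$$

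Finally, sample a walk $v_T=v,v_{T-1},\dots,v_0$. By the chain rule, $\nabla h_v^T$ is the expectation of
$$\Psi=\sum_{l=0}^T\partial_z\phi^T_{v_T}\cdots\partial_z\phi^{l+1}_{v_{l+1}}\,\partial_\theta\phi^l_{v_l},$$
where the factor for layer $j\ge1$ is evaluated at $(z^j_{v_j},\theta)$. As a function of the $z$'s, $\Psi$ is $C$-Lipschitz and has norm at most $T+1$. Attach a sampler for each $z^j_{v_j}$ to the walk, and let $g_\theta$ be the integral of $\Psi$ against the resulting signed measure. Its bias is at most $C\varepsilon$, and we rescale $\varepsilon$. Using sample means in place of Lemma 3 gives the ordinary version. ∎

**Lemma 5.** *Let $F'$ be the objective obtained by using $P_{G'}$ in any fixed set of layers. Under Assumption 1, $\mathbb E|F'(\theta)-F(\theta)|\le C\eta$. Under Assumptions 1–2, also $\mathbb E\|\nabla F'(\theta)-\nabla F(\theta)\|\le C\eta$, and $\nabla F$ is $C$-Lipschitz.*

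*Proof.* The total variation distance between $P_{G'}(v,\cdot)$ and $P_G(v,\cdot)$ is the fraction of edges deleted at $v$. Its mean is at most $\eta$. From
$$P_{G'}h'-P_Gh=P_G(h'-h)+(P_{G'}-P_G)h',$$
each layer adds at most $2\eta$ to $\max_v\mathbb E\|z'_v-z_v\|$.

The total derivatives $\dot h^l=dh^l/d\theta$ satisfy $\dot h^l=\partial_z\phi^l\,P_G\dot h^{l-1}+\partial_\theta\phi^l$ and $\|\dot h^l\|\le l+1$. The same decomposition and Assumption 2 show that each layer adds at most $C\eta$ to their mean error. Induction on this recursion also shows that $\dot h^l$ is $C$-Lipschitz in $\theta$. ∎

**Lemma 6.** *Let $g$ be a vector-valued function of labellings with $\|g\|\le1$. Sample the shape from a uniform node of $U$, using $P_{G'}$ at hops at most $r+1$ and $P_G$ afterwards. Let $\bar g$ be the mean of $g$, averaged also over $G'$. Then $R$ copies of Algorithm 1 satisfy*
$$\mathbb E\Big\|\frac1R\sum_jw_jg(\omega_j)-\bar g\Big\|^2\le(Q/\eta)^{Cq}\Big(\frac1R+\frac1n\Big).$$

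*Proof.* We write $\Lambda$ for any factor of the form $(Q/\eta)^{Cq}$.

*Mean.* Consider top labellings $\tau$ with root in $U$ in which every shape edge either *stays* at a node or *moves* along an edge of $G$. Let $E(\tau)$ be the set of graph edges used, and let $i(e)$ be the first shape edge that uses $e$. Put
$$Y(\tau)=\prod_{e\in E(\tau)}\frac{(1-\eta)q}{\eta}\mathbf 1[t_e\in I_{i(e)}],\qquad p_H(\tau)=\frac1n\prod_{i=1}^qP_H(v_i,v_i').$$
Let $J_H(\tau)$ be $p_H(\tau)$ times the mean of $g$ when $\tau$ is extended using $P_H$ at hop $r+1$ and $P_G$ afterwards.

Given the stamps, the algorithm produces $\tau$ with probability $n^{-1}\prod_i(3c_i)^{-1}$ if $Y(\tau)\ne0$, and never otherwise. Hence
$$\Phi:=\mathbb E[wg(\omega)\mid\text{stamps}]=\sum_\tau Y(\tau)\,J_{G'\cup E(\tau)}(\tau).$$
The graph $G'\cup E(\tau)$ is independent of the stamps of $E(\tau)$. Moreover,
$$\mathbb EY(\tau)=(1-\eta)^{|E(\tau)|}=\Pr[E(\tau)\subseteq G'].$$
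Since $J_{G'}(\tau)=0$ unless $E(\tau)\subseteq G'$, we obtain the exact identity
$$\mathbb E\Phi=\sum_\tau\mathbb EJ_{G'}(\tau)=\bar g.\tag{6}$$

*Second moment of one copy.* Put $\rho_v=\deg(v)/(1+\deg_{G'}(v))$, where $\deg$ is the degree in $G$. For $X\sim\mathrm{Bin}(D,1/2)$,
$$\mathbb E\frac1{(X+1)\cdots(X+t)}\le\frac{2^t}{(D+1)\cdots(D+t)}.$$
This gives $\|\rho_v\|_{L^t}\le2t$ for integers $t\ge1$. By Hölder's inequality, any product of $O(q)$ factors $3\rho_v$ has $L^2$ norm at most $\Lambda$. If $H$ contains all but at most one edge of $G'$ and $\deg(v)\ge1$, then
$$\frac1{\max\{1,\deg_H(v)\}}\le\frac{3\rho_v}{\deg(v)}.\tag{7}$$

Let $\pi(\tau)=n^{-1}\prod_{\text{moves }i}\deg(v_i)^{-1}$. This is at most $2^q$ times the probability of $\tau$ under the lazy kernel $(I+P_G)/2$. For a move we have $c_i\le\deg(v_i)$. Thus (7) gives
$$\mathbb Ew^2=\sum_\tau\mathbb E[Y(\tau)p_H(\tau)w(\tau)]\le\Lambda\sum_\tau\pi(\tau)\le\Lambda.$$

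*Variance due to the stream.* Let $b(v)$ be the expected number of top vertices labelled $v$ under the lazy kernel. Then $\sum_vb(v)=q+1$. The degree measure is stationary, so $b(v)\le(q+1)\deg(v)/n$ for nonisolated $v$. Put $f(e)=\sum_{v\in e}b(v)/\deg(v)$. Then
$$\sum_ef(e)\le q+1,\qquad\max_ef(e)\le2(q+1)/n.$$

Resample one stamp $t_e$. Terms of $\Phi$ with $e\in E(\tau)$ change by at most $\Lambda\pi(\tau)$ each in $L^2$. Their total $\pi$-mass is at most $2^qqf(e)$.

If $e\notin E(\tau)$, then $Y(\tau)$ is unchanged. Let $H=(G'\setminus\{e\})\cup E(\tau)$. Adding $e$ to $H$ has three effects at an endpoint $v$: a relative change in each move factor, an absolute change in each stay factor, and a total variation change in each draw at hop $r+1$. Each is at most $1/(\deg_H(v)+1)$. By (7), the term changes in $L^2$ by at most
$$\Lambda\,\pi(\tau)\sum_{v\in e}\frac{\mathbf 1[v\text{ is a label of }\tau]}{\deg(v)}.$$

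Summing over $\tau$, the change in $\Phi$ has $L^2$ norm at most $\Lambda f(e)$. The Efron–Stein inequality gives $\mathbb E\|\Phi-\bar g\|^2\le\Lambda\sum_ef(e)^2\le\Lambda/n$. The copies are independent given the stream, which completes the proof. ∎

#### 8.1.2 Supporting Lemmas for the Lower Bound

Fix $1\le p<T$, and put $r=T-p$ and $\ell=p+1$.

**Lemma 7.** *Consider $\ell$ players. Player $i<\ell$ holds a bijection $M_i:L_i\to R_i$, and player $\ell$ holds a function $M_\ell:L_\ell\to R_\ell=\{\pm1\}$. For $i<\ell$, put $W_i=R_i\cap L_{i+1}$, and suppose that $|R_i|\le k+1$ and $|W_i|\ge w>0$, where $k\ge1$. Fix $v_0\in L_1$ and let $v_i=M_i(v_{i-1})$. The inputs are uniform, conditioned on $v_i\in W_i$ for all $i<\ell$.*

*The players write $S$ bits each on a blackboard in the order $\ell,\ell-1,\dots,1$, for $p$ rounds. Then the transcript $\Pi$ of any deterministic protocol satisfies*
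$$\mathbb E\big|\mathbb E[v_\ell\mid\Pi]\big|\le C\sqrt{kS}/w.$$

*Proof.* Put $W_\ell=\{\pm1\}$, and define laws $\mathcal Q_0,\dots,\mathcal Q_\ell$ as follows. Under $\mathcal Q_i$, the vector $v=(v_1,\dots,v_\ell)$ is uniform on $\prod_jW_j$. Given $v$, the inputs are independent and uniform, subject only to $M_j(v_{j-1})=v_j$ for $j\le i$. The true law is $\mathcal Q_\ell$.

For $i\le p$, let $\Pi_i$ be the transcript just before player $i$ speaks in round $i$. Let $\Pi_\ell=\Pi$. Let $\delta_i$ be the total variation distance between the laws of $(v,\Pi_i)$ under $\mathcal Q_i$ and $\mathcal Q_{i-1}$. Player 1 has not spoken in $\Pi_1$, so $\delta_1=0$.

Let $i\ge2$. The inputs consistent with $\Pi_i$ form a product set. Let $A$ be its $i$-th factor. The density of $\mathcal Q_i$ with respect to $\mathcal Q_{i-1}$ on $(v,\Pi_i)$ is $h(v_{i-1},v_i)$, where
$$h(u,y)=|R_i|\Pr[M_i(u)=y\mid M_i\in A]$$
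for a uniform $M_i$. Player $i$ is silent between $\Pi_{i-1}$ and $\Pi_i$, so $\Pi_{i-1}$ determines $h$. Therefore
$$\delta_i=\mathbb E_{\mathcal Q_{i-1}}(1-h)_+\le\delta_{i-1}+\mathbb E_{\mathcal Q_{i-2}}(1-h)_+.\tag{8}$$

Carlen et al. (2006) prove that a uniform bijection $M$ and nonnegative functions $f_u$ satisfy
$$\mathbb E\prod_uf_u(M(u))\le\prod_u\big(\mathbb Ef_u(M(u))^2\big)^{1/2}.$$
The same holds for a uniform function, by independence. Take $f_u=\sqrt{h(u,\cdot)}$, so that the right side is one. Restricting the left side to $A$ and applying Jensen's inequality gives
$$\frac1{|R_i|}\sum_{u,y}h(u,y)\ln h(u,y)\le2\ln\frac1{\Pr[A]}.$$

Under $\mathcal Q_{i-2}$, a transcript has probability at most $\Pr[A]$. Hence $\mathbb E\ln(1/\Pr[A])$ is at most the entropy of the transcript, which is at most $\ell pS$. Under the same law, $(v_{i-1},v_i)$ is uniform on $W_{i-1}\times W_i$ and independent of the transcript. Using $(1-h)_+^2\le2(h\ln h-h+1)$ and $\sum_y(h(u,y)-1)=0$, we get
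$$\mathbb E_{\mathcal Q_{i-2}}(1-h)_+^2\le\frac{4|R_i|\,\ell pS}{|W_{i-1}||W_i|}\le\frac{CkS}{w^2}.$$
By (8), $\delta_\ell\le C\sqrt{kS}/w$. Under $\mathcal Q_{\ell-1}$, the sign $v_\ell$ is uniform and independent of $\Pi$. The quantity in the lemma is thus at most $2\delta_\ell$. ∎

**The hard graphs.** Fix integers $a,m,k\ge1$. There are $2k$ components. Each has a *body*, which is a complete $a$-ary tree of depth $r-1$. Every bottom vertex of a body carries $a$ groups of $m$ *legs*, and each leg is a path of $\ell$ edges. A component therefore has $D=a^rm$ legs and depth $T$. The training set consists of the $2k$ roots.

The bodies have fixed node names. For each leg index $j\le D$, let $V_{j,0}$ be the set of its $2k$ attachment vertices. Take further disjoint sets $V_{j,1},\dots,V_{j,\ell-1}$ of size $2k$, and join consecutive sets by independent uniform perfect matchings. Each $u\in V_{j,\ell-1}$ has two reserved leaves, $(u,+)$ and $(u,-)$. It is joined to one of them, and the other stays isolated. This choice is the *sign* of the leg.

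We designate $k$ *noise* components, whose signs are independent and uniform. The others are *signal* components.

**Lemma 8.** *Fix the paths and signs of all signal components except one, the target. Let $f(x)$ be the acceptance probability of a $p$-epoch algorithm when the target has signs $x\in\{\pm1\}^D$. If $1\le S\le ck/D^{4p}$, then for every $I\subseteq[D]$,*
$$|\hat f(I)|:=\Big|\mathbb E_x\,f(x)\prod_{j\in I}x_j\Big|\le2e^{-c|I|},$$
*where $x$ is uniform.*

*Proof.* Generate each order by uniform time stamps, indexing the stamp of a leg edge by its leg index and upper endpoint. Fix the algorithm's randomness and the stamps of the bodies and of the fixed components. The remaining data for different leg indices are independent.

Divide each epoch into $B=\lceil CD\rceil$ equal blocks. The *pattern* of an edge lists its block in every epoch. Call a target leg *reversed* if, in every epoch, its edges lie in strictly decreasing blocks from the body to the leaf. This has probability at least $\beta=(2\,\ell!)^{-p}$.

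Examine the target's legs in $I$ one at a time. *Keep* a leg if it is reversed and shares no block of any epoch with a leg kept earlier. Given the past, this has probability at least $\beta-p\ell^2D/B\ge\beta/2$. The number $K$ of kept legs therefore satisfies
$$\mathbb E\,2^{-K}\le(1-\beta/4)^{|I|}.$$

Condition on the target's patterns, on all stamps, and on all data of leg indices that are not kept. For a kept index $j$, call an edge in position $i$ *private* if it is not already fixed and has the same pattern as the target's edge in that position. Condition also on all edges that are not private.

For one kept index, let $L_i$ be the set of upper endpoints of private edges in position $i$. For $i<\ell$, let $R_i$ be the set of their lower endpoints. The conditioning determines these sets. The only remaining constraint on the private edges is that the path from the target's attachment vertex stays private. Their law is thus the one in Lemma 7, with $v_\ell=x_j$. Different kept indices remain independent.

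Given the target's patterns, each noise component contributes a vertex to $W_i$ independently, with probability at least $B^{-2p}$. Hence all the sets $W_i$ with $i<\ell$ have size at least $w=k/(2B^{2p})$, except with probability
$$D\ell\exp\big(-k/(8B^{2p})\big)\le e^{-D}.$$
Here we used $k\ge D^{4p}/c$. Outside this exceptional event, the bound in Lemma 7 is at most $1/2$.

Give the private edges in position $i$ of index $j$ to a player $(j,i)$. Each block contains private edges of at most one player. That player runs the algorithm through the block and writes its buffer on the blackboard. Anyone can simulate the other blocks. The players of each kept index speak in the order required by Lemma 7.

Given the transcript, different indices are still independent. The conditional correlation of the output with $\prod_{j\in I}x_j$ is therefore at most
$$\mathbb E\prod_{j\text{ kept}}\big|\mathbb E[x_j\mid\Pi]\big|.\tag{9}$$

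To bound (9), we use the following form of the XOR lemma. At any time, let $\mathcal V_j$ be the largest expected final value of $|\mathbb E[x_j\mid\text{messages}]|$ that the players of index $j$ could achieve alone, using their remaining turns and starting from the current conditional law of their inputs. A message changes only one $\mathcal V_j$. By the definition of that value, the message cannot increase it in conditional expectation. So $\prod_j\mathcal V_j$ is a supermartingale. It starts at no more than $2^{-K}$ and ends at the product in (9). Consequently,
$$|\hat f(I)|\le(1-\beta/4)^{|I|}+e^{-D}.\qquad∎$$

**Sharing one bit.** For every $a$ there are a linear code $\mathcal C\subseteq\mathbb F_2^a$ and a subcode $\mathcal C_0$ of codimension one such that
$$\text{all vectors in }\mathcal C\setminus\{0\}\text{ and in }\mathcal C_0^\perp\setminus\mathcal C^\perp\text{ have weight at least }a/20.\tag{10}$$
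This is trivial for $a\le20$. Otherwise choose the pair uniformly with $\dim\mathcal C=\lfloor a/2\rfloor$. The two sets in (10) have total size at most $3\cdot2^{a/2}$, and at most $2^{0.29a}$ vectors have weight below $a/20$. By symmetry among nonzero vectors, the expected number of violations is at most $3\cdot2^{0.79a}/(2^a-1)<1$.

Put $\mathcal C_1=\mathcal C\setminus\mathcal C_0$. In *world* $b\in\{0,1\}$, each signal component is generated independently as follows. Its root holds $b$. A body vertex that holds a bit $y$ gives its $a$ children, or its $a$ groups, the coordinates of a uniform word of $\mathcal C_y$. A group that holds $y$ gives its legs uniform signs with product $(-1)^y$.

**Lemma 9.** *For every constant $c_0>0$ there is $c>0$ such that the following holds for small $\varepsilon$ and large $N$, with $M=\min\{N,e^{c\kappa_r}\}$. One can choose $a\le d$, $m$ and $k$ so that:*

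1. *the hard graphs have at most $N$ nodes, and at most $\kappa_r$ nodes per root;*
2. *$ma^{r/2}\le c_0/\varepsilon$;*
3. *no $p$-epoch algorithm with $S\le cM/(\ln M)^{4T}$ identifies $b$ with probability $2/3$ in both worlds.*

*Proof.* Call $I\subseteq[D]$ *revealing* if the mean of $\prod_{j\in I}x_j$ in a signal component depends on $b$. A revealing set is a union of groups, since otherwise the mean is zero. There are thus at most $2^{D/m}$ revealing sets.

Within any subtree, the mean of this product, as a function of the bit $y$ at the subtree's root, is $0$, $1$ or $(-1)^y$. This follows by induction from the groups upward. The last case occurs only if the children in that case form the support of a vector in $\mathcal C_0^\perp\setminus\mathcal C^\perp$. By (10), every revealing set has size at least $D/20^r$.

Change the signal components from world 0 to world 1 one at a time, and suppose that $1\le S\le ck/D^{4p}$. By Fourier expansion and Lemma 8, one change alters the acceptance probability by at most
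$$4\cdot2^{D/m}e^{-cD/20^r}\le4e^{-c_1D},$$
provided $m\ge m_0$, for suitable constants $m_0$ and $c_1$. If $k\le e^{c_1D}/20$, the total change is at most $1/5$. Identifying $b$ requires a change of at least $1/3$.

It remains to choose the parameters. Put
$$D_0=\frac{2\ln M}{c_1},\qquad a=\min\{d,\lfloor(D_0/m_0)^{1/r}\rfloor\},\qquad m=\lceil D_0/a^r\rceil .$$
Then $m\ge m_0$ and $D_0\le D\le2D_0$. Also,
$$ma^{r/2}=D/a^{r/2}\le C\max\{D_0/d^{r/2},\sqrt{D_0}\}.$$
Since $D_0\le2c\kappa_r/c_1$, this is at most $c_0/\varepsilon$ when $c$ is small. There are at most $CD\le\kappa_r$ nodes per root, including unused leaves. Take $k=\lfloor M/(2CD)\rfloor$. The graph then has at most $M$ nodes, and $k\le e^{c_1D}/20$. Finally, $k/D^{4p}\ge cM/(\ln M)^{4T}$. ∎

Since $\kappa_r\le\varepsilon^{-2}$, these graphs satisfy Assumption 3.

**Passing the signs upward.** In both lower bounds, a vertex at depth $i$ outputs zero in every layer except layer $T-i$. In that layer it receives nonzero inputs only from its children. A leaf $(u,\pm)$ outputs $\pm e_1$. An inner leg vertex outputs $\sin(z_1)e_1$, except that the vertex next to the body outputs $\sin(z_1)e_g$, where $g\le a$ is its group index.

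A leg with sign $x$ therefore delivers $\lambda xe_g$ to the body, for a constant $\lambda\in(0,1]$ depending only on $p$. These maps satisfy Assumptions 1–2. They do not depend on the matchings or on $b$.

#### 8.1.3 Remaining Steps towards Theorem 1

**At least $T$ epochs.** Use the ordinary version of Lemma 4 with accuracy $\varepsilon/10$. Collect $K=C\varepsilon^{-4}$ independent trees with uniform roots in $U$, one hop per epoch. Run SGD with step size $\alpha=c\varepsilon^2$, using each tree once. Since $|F|\le1$ and $\nabla F$ is $C$-Lipschitz,
$$\frac1K\sum_{t<K}\mathbb E\|\nabla F(\theta_t)\|^2\le\frac4{\alpha K}+\frac{\varepsilon^2}{100}+C\alpha\le\frac{\varepsilon^2}{20}.$$
A uniformly chosen iterate succeeds by Markov's inequality. The buffer has $\varepsilon^{-C}\log N$ bits.

**One epoch with a table.** Keep $\varepsilon^{-C}$ independent reservoir samples at every node. Answer each neighbor query of the preceding algorithm with an unused sample. This simulates it exactly in $N\varepsilon^{-C}\log N$ bits.

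**One epoch with a fixed-size buffer.** Use the signed version of Lemma 4 with accuracy $\varepsilon/200$, and run Algorithm 1 with $p=1$ and $\eta=c\varepsilon$. Let $\Gamma(\theta)=\mathbb E\hat\Gamma(\theta)$. Lemma 4 holds for each fixed $G'$. Together with (6) and Lemma 5, it gives
$$\|\Gamma(\theta)-\nabla F(\theta)\|\le\varepsilon/100\quad\text{for all }\theta.$$
If $n\ge R$, Lemma 6 gives $\mathbb E\|\hat\Gamma(\theta)-\Gamma(\theta)\|^2\le e^{\tilde O(\kappa_1)}/R$ for each fixed $\theta$.

Put $\sigma=\varepsilon/100$. From $\theta_0=0$, run $K=C\varepsilon^{-2}$ steps of
$$\theta_{t+1}=\theta_t-\alpha\big(\hat\Gamma(\theta_t)+\zeta_t\big),\qquad\zeta_t\sim\mathcal N(0,\sigma^2I/n_\theta),$$
with a small constant $\alpha$. Compare this with the ideal chain $\theta_t^*$ that uses $\Gamma$. The descent lemma gives
$$\frac1K\sum_{t<K}\mathbb E\|\nabla F(\theta^*_t)\|^2\le\frac4{\alpha K}+2\sigma^2\le\frac{\varepsilon^2}{20}.$$

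For a fixed buffer, the total variation distance between the two chains is at most the sum of the distances between their Gaussian transitions, averaged along the ideal chain. This is at most
$$\frac{\sqrt{n_\theta}}\sigma\sum_{t<K}\mathbb E\|\hat\Gamma(\theta_t^*)-\Gamma(\theta_t^*)\|.$$
The law of the ideal chain does not depend on the buffer. Averaging over the buffer, the distance is at most $1/10$ for some $R=n_\theta e^{\tilde O(\kappa_1)}$. A uniform iterate then succeeds with probability at least $0.85$.

If $n<R$, Assumption 3 shows that the graph has fewer than $R/\varepsilon^2$ nodes, and we use the table instead. Either way, the buffer has $n_\theta e^{\tilde O(\kappa_1)}\log N$ bits.

**Lower bound.** It suffices to treat $p=T-1$. Then $r=1$, and the root carries all $D=am$ legs. Put $\gamma=1/(m\sqrt a)$. If $z$ is the root's aggregated vector, the number of negative signs in group $g$ is
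$$k_g(z)=\frac m2-\frac{Dz_g}{2\lambda}.$$
For $y\in\mathcal C$ and all $z\in\mathbb R^d$, define
$$u_y(z)=\frac1a\sum_{g=1}^a(-1)^{y_g}\cos(\pi k_g(z)).$$
Then $\|\nabla u_y\|\le C/\gamma$. The Hessian is diagonal, so $\|\nabla^2u_y\|\le CD^2/a=C/\gamma^2$. By (10), $u_y+u_{y'}\le2\cdot\frac{19}{20}$ for distinct $y,y'\in\mathcal C$.

Choose a smooth function $\psi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0.96]$ and has $\psi(1)=1$. Put $\chi=\sum_{y\in\mathcal C_1}\psi(u_y)$. The terms have disjoint supports. Hence $0\le\chi\le1$, $\|\nabla\chi\|\le C/\gamma$ and $\|\nabla^2\chi\|\le C/\gamma^2$. At a signal root in world $b$, we have $\chi(z)=b$.

Give the noise roots zero loss. Give the signal roots the loss
$$c_2\gamma^2\big[(1-\chi(z))\sin(\theta_1/\gamma)+\chi(z)\cos(\theta_1/\gamma)\big],$$
where $\theta_1$ now denotes the first coordinate of $\theta$. For a small constant $c_2$, this satisfies Assumptions 1–2. Choose $c_0$ in Lemma 9 so that $c_2\gamma\ge4\varepsilon$.

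An $\varepsilon$-stationary point has $|\cos(\theta_1/\gamma)|\le1/2$ in world 0 and $|\sin(\theta_1/\gamma)|\le1/2$ in world 1. These conditions are incompatible, so training identifies $b$. Lemma 9 gives the lower bound in (2) and completes the proof of Theorem 1. ∎

For the fully labelled case in Section 5, apply this construction with width one and accuracy $\sqrt\varepsilon$. The roots then form at least a $\sqrt\varepsilon$ fraction of the nodes. Adding all other nodes to $U$ with zero loss multiplies $F$ by a factor of at least $\sqrt\varepsilon$. An $\varepsilon$-stationary point therefore still identifies $b$.

### 8.2 Proof of Theorem 2

#### 8.2.1 Supporting Lemma

Let $1\le p<T$ and $r=T-p$. In this subsection, the cost of a sampler is $\ln W$ plus the number of its edges at hops at most $r$.

**Lemma 10.** *Under Assumption 1, for $0\le i\le r$ and $\delta,\xi\in(0,1/2]$, there is a signed sampler whose law is within $\delta$ of $z_v^{p+i}$ with probability at least $1-\xi$, for all kernels and all $v$. It has at most $(\delta\xi)^{-C}$ edges in total. Its cost is at most*
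$$C\min\{d^{i/2}/\delta,\ \delta^{-2}\}\log^C(1/(\delta\xi)).$$

*Proof.* For $i=0$, use ordinary neighbor sampling with fan-out $k$. Each layer adds at most $k^{-1/2}$ to the mean error, so $k=\lceil(T/(\delta\xi))^2\rceil$ suffices. All edges are at hops greater than $r$, and the cost is zero.

For the inductive step, put $J=\lceil\log_2(4/\delta)\rceil$ and $\xi'=\delta/(16J)$. Sample a neighbor $u$, and write $\phi=\phi_u^{p+i-1}(\cdot,\theta)$. For $1\le j\le J$, let $Y_j$ denote the output of the sampler for $z_u^{p+i-1}$ with accuracy $2^{-j}$ and failure probability $\xi'$. Define
$$\Delta_1=\phi(Y_1),\qquad\Delta_j=\phi(Y_j)-\phi(Y_{j-1})\quad(2\le j\le J).$$
Their means sum to within $2^{-J}+2\xi'\le3\delta/8$ of $z_v^{p+i}$.

Project $\Delta_j$ onto the ball of radius $3\cdot2^{-j}$. Under its law, the projection acts with probability at most $2\xi'$. It changes the sum of the means by at most $4J\xi'=\delta/4$. Use Lemma 3 to estimate each projected mean within $\delta/(4J)$ with failure probability $\xi/J$, and add the estimates. This gives the required accuracy.

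Put $x=2^{-j}/\delta\ge1/8$ and $y=2^j$. Up to logarithmic factors, level $j$ costs
$$\min\{\sqrt d\,x,\ x^2\}\cdot\min\{d^{(i-1)/2}y,\ y^2\}\le\min\{d^{i/2}/\delta,\ \delta^{-2}\}.$$
The number of calls at each of the at most $T$ stages is polynomial in $1/(\delta\xi)$. This bounds the total number of edges. ∎

#### 8.2.2 Remaining Steps towards Theorem 2

**Upper bounds.** With $T$ epochs, average the losses of $C\varepsilon^{-2}$ ordinary trees of fan-out $C\varepsilon^{-2}$. A table of reservoir samples simulates this in one epoch, as in Section 8.1.3.

For the remaining bound, apply Lemma 10 with $i=r$ and $\delta=\xi=c\varepsilon$. Let $g(\omega)$ be the integral of the root's loss against $M(\omega)$. Then
$$|g|\le e^{\tilde O(\kappa_r)},\qquad q=\tilde O(\kappa_r),\qquad Q\le\varepsilon^{-C}.$$
Run Algorithm 1 with $\eta=c\varepsilon$ and $R=e^{\tilde O(\kappa_r)}$ copies. If $n\ge R$, Lemmas 5, 6 and 10 and Chebyshev's inequality show that $R^{-1}\sum_jw_jg(\omega_j)$ is within $\varepsilon$ of $F(\theta)$ with probability at least $2/3$. If $n<R$, use the table.

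**Lower bound.** Use the hard graphs with $r=T-p$. We make each body vertex of a signal component decode the bit it holds.

At a bottom vertex, let $\mathcal Z_y$ be the set of aggregated vectors that can occur when it holds $y$. Groups with different bits have sign sums that differ by at least two. By (10),
$$\mathrm{dist}(\mathcal Z_0,\mathcal Z_1)\ge\frac{2\lambda\sqrt{a/20}}{am+1}\ge\gamma_1:=\frac\lambda{5m\sqrt a}.$$
The function $\min\{\mathrm{dist}(z,\mathcal Z_0),\gamma_1\}$ satisfies Assumption 1 and equals $y\gamma_1$ on $\mathcal Z_y$. The vertex outputs this number in the coordinate given by its index among its siblings.

Suppose that the children of a vertex output their bits in this way with amplitude $\gamma_i$. By (10), the vertex's two sets of possible aggregated vectors are at distance at least
$$\frac{\gamma_i\sqrt{a/20}}{a+1}\ge\gamma_{i+1}:=\frac{\gamma_i}{9\sqrt a}.$$
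It decodes its bit with the same kind of distance function.

A signal root uses the decoded scalar as its loss, and a noise root has zero loss. In world $b$ we obtain
$$F=b\gamma_r/2,\qquad\gamma_r\ge\frac{c}{ma^{r/2}}.$$
Choose $c_0$ in Lemma 9 so that $\gamma_r>4\varepsilon$. An estimate of $F$ within $\varepsilon$ then identifies $b$. Lemma 9 gives the lower bound in (3) and completes the proof of Theorem 2. ∎
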